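# Mixing Time Is an Additive Cost in Contextual Bandits with Latent State Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits whose contexts and rewards are driven by a hidden Markov chain with mixing rate $\gamma$. For a known context model, Nelson et al. [2022] bound the squared error of reward estimates by order $1/(\gamma T)$ and the regret by order $\sqrt{T/\gamma}$. We show that the mixing time need not multiply either quantity. Under their covariance and boundary conditions, and a bounded reward moment of any order above two, a likelihood estimator has squared error $O(1/T)$ after a burn-in, with a constant independent of $\gamma$. The resulting algorithm has regret $O(\log T+\gamma^{-1/2}\log^{3/2}(e/\gamma))$. A lower bound shows that this is optimal up to the logarithmic factor in the second term. Rewards with only a finite variance cost additional logarithmic factors. The main tool is a Hellinger inequality that holds uniformly over all hidden chains with a given number of states.

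## 1 INTRODUCTION

When an unobserved state influences both contexts and rewards, an agent can use the contexts to maintain a belief over that state. Expected rewards are linear in this belief. Nelson et al. [2022] use this fact to define Latent Linear Thompson Sampling (L²TS), which regresses rewards on beliefs. Their Theorem 1 bounds the squared regression error by order $\tau/T$, where $\tau=1/\gamma$ is the mixing time. Their main result, Theorem 2, bounds regret by order $\sqrt{\tau T}$.

The factor $\tau$ has a simple source. If the state changes once every $\tau$ rounds, an average of $T$ rewards can have variance of order $\tau/T$. Even if regret at time $t$ were proportional to the squared error $\tau/t$, it would sum to $\tau\log T$.

We avoid this loss by using the finiteness of the state space. Our contributions are:

- An estimator with squared error $O(1/T)$, uniformly in $\gamma$, once $T$ is at least of order $\tau\log^2(e\tau)$ (Theorem 1). The rewards of different states need not be separated.
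- An algorithm with regret $O(\log T+\sqrt\tau\log^{3/2}(e\tau))$ (Theorem 2).
- A regret lower bound of order $\log T+\sqrt{\min\{T,\tau\}}$ for every algorithm (Theorem 3).

For example, at $T=\tau^2$ our bound is $\tilde O(\sqrt\tau)$. The bound of Nelson et al. is of order $\tau^{3/2}$, and both $\tau\log T$ and the $\sqrt T$ rate of adversarial bandit methods are at least $\tau$.

Our algorithm differs from L²TS, and our constants are exponential in the number of states. Optimality refers to the joint dependence on $T$ and $\gamma$.

## 2 RELATED WORK

**Latent state dynamics.** The closest work after Nelson et al. [2022] is Li and Stoltz [2026], who also learn the context model and need no covariance or boundary condition. They obtain regret $\tilde O(T^{7/8})$ for state-dependent rewards. For rewards that depend only on beliefs they obtain $\tilde O(T^{3/4})$, or $\tilde O(\sqrt T)$ with known beliefs. We treat state-dependent rewards with a known context model, and follow their distinction between regret and pseudo-regret.

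**Dependent data.** Abélès et al. [2025] recover linear bandit rates under mixing noise, up to a factor depending on the mixing time. In regression, mixing affects only the burn-in under martingale noise [Ziemann and Tu, 2022], but costs a multiplicative factor in the general Markovian case [Bresler et al., 2020]. Our regression residuals are not martingale differences. Rates for estimating all parameters of a hidden Markov model depend on the separation of the emissions [Abraham et al., 2021, Pham et al., 2026]. We use known transitions and informative contexts in place of separation.

**Borrowed techniques.** Logarithmic regret under a margin condition, and the van Trees argument for its necessity, are due to Goldenshluger and Zeevi [2013] for i.i.d. contexts. Greedy play with an eigenvalue check follows Bastani et al. [2021]. Our first epoch adapts Exp4 [Auer et al., 2002], with a bonus as in Beygelzimer et al. [2011]. We also use Bernoulli resampling [Agrawal and Goyal, 2012], block likelihoods [Rydén, 1994], independent blocks [Yu, 1994], and estimation through Hellinger bounds [Le Cam, 1973].

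The new ingredient is the construction in Appendices A.2–A.3. It uses path switching [Karlin and McGregor, 1959] and the derivative formula of Russo [1981]. It is related in spirit to the decomposition of finite inhomogeneous chains into separated classes [Sonin, 2008].

## 3 PROBLEM SETTING

### 3.1 MODEL AND REGRET

A Markov chain $z_0,z_1,\dots$ on $Z\ge2$ states has an arbitrary initial law and transition matrix $\Phi$, with $\phi_{z',z}=\mathbb P(z_{t+1}=z'\mid z_t=z)$. In round $t\geq1$ the agent observes $x_t\sim p(\cdot\mid z_t)$, selects one of $K\ge2$ actions $a_t$, and receives $r_t(a_t)$. Given the state path, all contexts and rewards are independent. The law of $r_t(a)$ depends only on $(z_t,a)$ and has mean $\mu^{(a)}_{z_t}$.

As in the theorems of Nelson et al., the chain and context distributions are known and the reward distributions are unknown. We write $\mathcal F_t$ for the history of all states, contexts, rewards and random draws through round $t$.

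Let $p_t=\mathbb P(z_t=\cdot\mid x_{1:t})$. For a belief $p$, define

$$a^\star(p)=\operatorname*{argmax}_a p^\top\mu^{(a)},\qquad \Delta(p,a)=p^\top\big(\mu^{(a^\star(p))}-\mu^{(a)}\big),\qquad \mathrm{gap}(p)=\min_{a\ne a^\star(p)}\Delta(p,a).$$

Ties are broken in a fixed order throughout. With $a_t^\star=a^\star(p_t)$, the regret and pseudo-regret are

$$\mathcal R(T)=\sum_{t=1}^T\mathbb E[r_t(a_t^\star)-r_t(a_t)],\qquad \bar{\mathcal R}(T)=\sum_{t=1}^T\mathbb E[\Delta(p_t,a_t)].$$

They can differ because past rewards carry information about $z_t$. The derivation of Nelson et al. works with $\bar{\mathcal R}$. We bound both.

### 3.2 ASSUMPTIONS

**Assumption 1.** *The minimal mixing rate $\gamma=\min_{z_1,z_2}\sum_z\min(\phi_{z,z_1},\phi_{z,z_2})$ is positive.*

Let $\tau=1/\gamma$ and let $\nu$ be the stationary distribution. Let $Q$ be the equilibrium law of the belief, that is, the law of $\mathbb P(z_0=\cdot\mid x_t,\ t\le0)$ in the two-sided stationary process.

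**Assumption 2.** *For some $\lambda\in(0,1]$ and every $a$, $\ \mathbb E_{p\sim Q}[\mathbf 1(a^\star(p)=a)\,pp^\top]\succeq\lambda I$.*

**Assumption 3.** *For some $\rho\ge1$ and every $u>0$, $\ Q(\mathrm{gap}(p)\le u)\le\rho u$.*

**Assumption 4.** *For some $\eta\ge0$ and every $(z,a)$, $\ \mathbb E[|r_t(a)|^{2+\eta}\mid z_t=z]\le1$.*

Assumptions 2 and 3 express, under $Q$, the finiteness of the constants $1/\lambda_{\min}$ and $\rho_{a^\star,a}$ in the bound of Nelson et al. Their moment condition is Assumption 4 with $\eta=0$, after rescaling. We do not need their hypothesis that the policy selects the optimal action with some minimal probability.

Below, $C$ denotes a constant depending only on $(K,Z,\lambda,\rho,\eta)$, which may change from line to line. It never depends on $\gamma$.

## 4 ALGORITHM AND MAIN RESULTS

### 4.1 REWARD ESTIMATION

Set

$$c=\frac{\lambda^2}{384}\Big(\frac{\lambda}{576Z^3}\Big)^{2Z},\qquad n_0=\min\Big\{n\ge8:\ n\ge\frac{84(Z+2)}{c}\,\tau\log^2n\Big\}.$$

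Then $n_0\le C\tau\log^2(e\tau)$. For an epoch of length $n\ge n_0$, let $L=\lceil6\tau\log n\rceil$ and $m=\lfloor n/(6L)\rfloor$. Since $n/\log^2n$ increases for $n\ge8$ and $L\le7\tau\log n$,

$$n\ge8L,\qquad mL\ge n/12,\qquad cm\ge(Z+2)\log n,\qquad n\ge384/\lambda^2.\tag{1}$$

**Collecting data.** The windowed belief $p_t^L$ is obtained by starting the Bayes filter from $\nu$ at time $t-L$ and updating it with $x_{t-L+1:t}$. Let $Q_L$ be its law under stationarity. A *rule* $\psi(a\mid p)$ maps beliefs to action probabilities. It is *admissible* if

$$\mathbb E_{p\sim Q_L}[\psi(a\mid p)\,pp^\top]\succeq(\lambda/2)I\quad\text{for every }a.\tag{2}$$

This condition involves only known quantities.

An epoch has a fixed rule $\psi$ and a rate $\alpha\in(0,1]$. Each round is independently *scheduled* with probability $\alpha$. In scheduled rounds the agent draws $a_t\sim\psi(\cdot\mid p_t^L)$. In the other rounds it may act arbitrarily.

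**Converting rewards to bits.** For $0\le j\le j_{\max}=\lceil\log_2n\rceil$, define

$$g_{j,\pm}(r)=\min\{1,\max\{0,\,2^{-j}(\pm r-2^j+1)\}\},\qquad b_j=\min\{1,2^{-(j-1)(2+\eta)}\}.$$

On receiving a reward $r$, the agent draws, for each $(j,\pm)$, a bit with success probability $(b_j+g_{j,\pm}(r))/4$. Markov's inequality gives $\mathbb E[g_{j,\pm}(r_t(a))\mid z_t]\le b_j$. So in state $z$ the bit is Bernoulli with some parameter $\theta_z\in[b_j/4,b_j/2]$.

**Maximizing the likelihood.** Fix $(a,j,\pm)$, write $b=b_j$, and call the corresponding bits $y_t$. Divide the epoch into consecutive blocks of length $L$. For $1\le i\le m$, *record* $i$ consists of:

- the contexts in blocks $3i-1$ and $3i$;
- the set $D_i$ of scheduled rounds in block $3i$ at which $a$ was played;
- the bits $(y_t)_{t\in D_i}$.

All records lie in the first half of the epoch. Let $\mathcal L_i(\theta)$ be the probability of the bits of record $i$ given its contexts, computed for a stationary chain with $y_t\sim\mathrm{Bernoulli}(\theta_{z_t})$. Let $\hat\theta^{(a)}_{j,\pm}$ maximize $\prod_i\mathcal L_i(\theta)$ over the grid

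$$\Theta=\big(\tfrac b4\mathbf 1+h\mathbb Z^Z\big)\cap[b/4,b/2]^Z,\qquad h=\sqrt{b/(\alpha mL)}.$$

Finally, let $\hat\mu^{(a)}$ be $\sum_{j=0}^{j_{\max}}2^{j+2}(\hat\theta^{(a)}_{j,+}-\hat\theta^{(a)}_{j,-})$, with each coordinate clipped to $[-1,1]$.

Write $\Lambda_n=1$ if $\eta>0$ and $\Lambda_n=\log n$ if $\eta=0$.

**Theorem 1.** *Under Assumptions 1, 2 and 4, consider an epoch of length $n\ge n_0$ whose rule is admissible and is chosen before the epoch begins. Then*

$$\mathbb E\|\hat\mu-\mu\|_\infty^2\le\frac{C\Lambda_n^2}{\alpha n}.$$

### 4.2 REGRET BOUNDS

> **Algorithm 1.** Input: the context model, $\lambda$ and $\eta$. Epoch $k$ has length $n_k=2^kn_0$ and returns the estimate $\hat\mu_k$ of Section 4.1.
>
> *Epoch $0$.* Use the uniform rule with $\alpha=n_0^{-1/2}$. In unscheduled rounds, follow the exponential weights of Appendix B.1.
>
> *Epoch $k\ge1$.* Set $\alpha=1$. Use the greedy rule $p\mapsto\operatorname{argmax}_a p^\top\hat\mu^{(a)}_{k-1}$ if it is admissible, and the uniform rule otherwise.

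**Theorem 2.** *Under Assumptions 1–4 with $\eta>0$, Algorithm 1 satisfies, for every $T\ge2$,*

$$\mathcal R(T)\le C\big(\log T+\sqrt\tau\,\log^{3/2}(e\tau)\big),\qquad \bar{\mathcal R}(T)\le C\big(\log T+\tau\log^2(e\tau)\big).$$

*For $\eta=0$, the same bounds hold with $\log^3T$ in place of $\log T$ and $\log^3(e\tau)$ in place of $\log^{3/2}(e\tau)$.*

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $\gamma\in(0,1/2]$ there is a stationary context model with $Z=4$ and minimal mixing rate $\gamma$ such that, for every algorithm and every $T\ge2$,*

$$\sup\mathcal R(T)\ge c_0\big(\log T+\sqrt{\min\{T,\tau\}}\big),\qquad \sup\bar{\mathcal R}(T)\ge c_0\big(\log T+\min\{T,\tau\}\big).$$

*The suprema are over Bernoulli reward models with $K=2$ that satisfy Assumptions 2–3 with $\lambda=2^{-16}$ and $\rho=32$.*

**Dependence on the problem parameters.** For a known horizon $T\le\tau$, Lemma B.1 gives $\mathcal R(T)\le C\sqrt{T\log T}$, and $\bar{\mathcal R}(T)\le2T$ always holds. So for $\eta>0$ both lower bounds are attained at every $(T,\gamma)$, up to logarithmic factors in their second terms.

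For fixed $\eta$, the proofs give $C=(Z/\lambda)^{O(Z)}\,\mathrm{poly}(K,\rho)$. We do not know whether a polynomial dependence on $Z$ is possible without a factor of $\tau$. We have not tried to make the algorithm computationally efficient.

## A DERIVATION OF THEOREM 1

The argument has five steps.

- Appendix A.1 records how quickly the filter forgets its prior.
- Appendix A.2 arranges time into a tree of depth $Z$. At each node, a sum over the children is likely to fall in one of at most $Z$ short windows.
- Appendix A.3 collapses the space between these windows. This produces a statistic with small fluctuations that remains sensitive to $\theta$, and hence a Hellinger bound.
- Appendix A.4 converts this into an error bound for $\hat\theta$.
- Appendix A.5 assembles the reward estimate.

### A.1 FORGETTING THE PRIOR

**Lemma A.1.** *Let $n\ge n_0$, $t\ge L$, and let $\mathcal G\subseteq\mathcal F_{t-L}$ be a $\sigma$-field. Then*

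$$\mathbb E\big\|\mathbb P(z_t=\cdot\mid\mathcal G,x_{t-L+1:t})-p_t^L\big\|_1\le n^{-2}.$$

*There is a coupling of $p\sim Q$ and $p'\sim Q_L$ with $\mathbb E\|p-p'\|_1\le n^{-2}$. Also, the law of $z_t$ given $\mathcal F_{t-L}$ is within total variation $n^{-6}$ of $\nu$.*

*Proof.* Assumption 2 gives $\nu(z)=\mathbb E_Q[p(z)]\ge\mathbb E_Q[p(z)^2]\ge\lambda$. The two filters therefore start at KL divergence at most $\log(1/\lambda)$.

Theorem 3 of Boyen and Koller [1998] states that $D_{KL}[\Phi p\|\Phi q]\le(1-\gamma)D_{KL}[p\|q]$. By the chain rule, a Bayes update does not increase the expected divergence when the data follow the first argument. Pinsker's and Jensen's inequalities now bound the expected distance by $\sqrt{2\log(1/\lambda)}\,e^{-\gamma L/2}\le n^{-2}$. This is the argument of Corollary C.4.1 of Nelson et al.

For the coupling, apply the same argument to the two-sided process, with $\mathcal G$ generated by the contexts up to $t-L$. The last claim holds because $\Phi$ contracts total variation by a factor $1-\gamma$. □

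### A.2 A TREE OF TIME INTERVALS

In this subsection and the next, $z_1,\dots,z_N$ is *any* Markov chain on $Z$ states, possibly with time-dependent transitions. No mixing is assumed. Given the states, the bits $y_t\sim\mathrm{Bernoulli}(\theta_{z_t})$ are independent. We write $P_\theta$ for their law.

Fix $\delta\in(0,1)$. Call an interval of times *$k$-separated* if there are $k$ starting states at its left endpoint from which $k$ independent copies of the chain stay pairwise distinct throughout the interval with probability at least $1-\delta$. Every interval is $1$-separated, every singleton is $k$-separated for $k\le Z$, and no interval is $(Z+1)$-separated.

Build a tree with root $\{1,\dots,N\}$ at level $1$. Split a node at level $k<Z$ from left to right, each time taking the longest $(k+1)$-separated initial segment of what remains. Split a node at level $Z$ into singletons, which are the leaves.

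A node at level $k\le Z$ is then $k$-separated, and the union of two adjacent children is not $(k+1)$-separated. Applying the Markov property to successive pairs of children, for any starting states,

$$\mathbb P(k+1\text{ independent copies stay distinct over }d\text{ given consecutive children})\le(1-\delta)^{\lfloor d/2\rfloor}.\tag{A.1}$$

**Lemma A.2.** *Let $I$ be a node at level $k\le Z$ with children $J_1,J_2,\dots$. Let $Y_j$ be a function of the bits in $J_j$ with $\mathbb E_\theta[Y_j^2\mid\text{states}]\le M_j^2$ for every state sequence, where $M_j>0$. Put $S=\sum_jY_j$ and $R=(5/\delta)(\sum_jM_j^2)^{1/2}$. There are numbers $u_1,\dots,u_k$ such that*

$$P_\theta\Big(\min_i|S-u_i|>2R\Big)\le5Z\delta.$$

*Proof.* Let $d_{jj'}=\max\{0,|j-j'|-1\}$ be the number of children strictly between $J_j$ and $J_{j'}$. The symmetric matrix with entries $(1-\delta)^{\lfloor d_{jj'}/2\rfloor}$ has row sums at most $1+4/\delta\le5/\delta$. Hence

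$$\frac4{R^2}\sum_{j,j'}M_jM_{j'}(1-\delta)^{\lfloor d_{jj'}/2\rfloor}\le\delta.\tag{A.2}$$

Start independent *reference* chains $X^1,\dots,X^k$ from states witnessing that $I$ is $k$-separated. Give each its own bits, with parameter $\theta$, and let $S^i$ be the value of $S$ for $X^i$. The event $F$ that the references stay distinct throughout $I$ has probability at least $1-\delta$.

*Step 1: each $S^i$ is concentrated.* Let $\tilde X$ be a further independent copy of $X^i$, with its own bits and sum $\tilde S$. Let $\mathcal M$ be the set of times at which $X^i$ and $\tilde X$ coincide. Let $\xi_j$ be the difference between their values of $Y_j$.

For a fixed time $t$, consider the map that, when $X^i_t=\tilde X_t$, exchanges the states and bits of the two copies after $t$. It preserves the joint law and the set $\mathcal M$. If $j<j'$ and $t\in\mathcal M$ lies strictly between $J_j$ and $J_{j'}$, it fixes $\xi_j$ and negates $\xi_{j'}$. So $\mathbb E[\xi_j\xi_{j'}\mid\mathcal M]=0$ whenever $\mathcal M$ contains such a time.

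In all other cases, conditioning on the state paths and using Cauchy–Schwarz bounds this expectation by $4M_jM_{j'}$. Thus

$$\mathbb E[(S^i-\tilde S)^2\mid\mathcal M]\le4\Gamma,\qquad \Gamma=\sum_{j,j'}M_jM_{j'}\mathbf 1(\mathcal M\text{ has no time strictly between }J_j\text{ and }J_{j'}).$$

Let $F'$ be the event that $F$ holds, and also holds with $\tilde X$ in place of $X^i$. Its probability is at least $1-2\delta$. On $F'$, all $k+1$ chains are distinct at every time outside $\mathcal M$. By (A.1) and (A.2), $4\,\mathbb E[\Gamma\mathbf 1_{F'}]/R^2\le\delta$. The conditional Chebyshev inequality gives

$$\mathbb P(|S^i-\tilde S|>R)\le\mathbb E\min\{1,4\Gamma/R^2\}\le3\delta.$$

Since $S^i$ and $\tilde S$ are independent, some value $u_i$ of $\tilde S$ satisfies $\mathbb P(|S^i-u_i|>R)\le3\delta$.

*Step 2: the actual chain soon joins a reference.* Let $X^0$ be an independent chain on $I$ with the law of the actual chain, and with its own bits. Let $\sigma$ be the first time it coincides with a reference, and let $i^\ast$ be the least index of such a reference. If there is no such time, set $\sigma=\infty$ and $i^\ast=1$.

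Follow the states and bits of $X^0$ through time $\sigma$, and those of $X^{i^\ast}$ afterwards. By the strong Markov property, this spliced process has the law of the actual process. Evaluate $S$ on it.

Its term $Y_j$ agrees with that of $X^{i^\ast}$ whenever $\sigma<\min J_j$. Therefore

$$\mathbb E[(S-S^{i^\ast})^2\mid\text{all state paths}]\le4\Gamma',\qquad \Gamma'=\sum_{j,j'}M_jM_{j'}\mathbf 1\big(\sigma\ge\min J_{\max\{j,j'\}}\big).$$

On $F$, the indicator requires $k+1$ independent chains to stay distinct over the first $\max\{j,j'\}-1\ge d_{jj'}$ children. So $4\,\mathbb E[\Gamma'\mathbf 1_F]/R^2\le\delta$, and as before $\mathbb P(|S-S^{i^\ast}|>R)\le2\delta$.

A union bound over both steps gives failure probability at most $(3k+2)\delta\le5Z\delta$. □

### A.3 A HELLINGER BOUND WITHOUT MIXING

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma A.3.** *Let $q_t$ be the law of $z_t$. Let $\theta,\theta'\in[0,b]^Z$ with $0<b\le1$, and put $v=\theta'-\theta$ and $\epsilon=\|v\|_\infty$. For every $\beta\in(0,1)$,*

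$$\sum_{t=1}^N|q_t^\top v|\le\beta N\epsilon+2\Big(\frac{144Z^3}{\beta}\Big)^Z\sqrt{bN+\epsilon^2N^2}\;H(P_\theta,P_{\theta'}).\tag{A.3}$$

*Proof.* Use the tree with $\delta=\beta/(6Z^2)$. Let $V(I)=b|I|+\epsilon^2|I|^2$, which is superadditive, and let $A_k=(24Z/\delta)^{Z+1-k}$. Choose $w_t\in\{-1,1\}$ with $w_tq_t^\top v=|q_t^\top v|$.

*Construction.* For each node $I$ at level $k$ we define a function $G_I$ of the bits in $I$ such that

$$\mathbb E_\vartheta[G_I^2\mid\text{states}]\le A_k^2V(I)\quad\text{for all }\vartheta\in[0,b]^Z\text{ and all state sequences}.\tag{A.4}$$

At a leaf, take $G_{\{t\}}=w_ty_t$, which satisfies (A.4).

At an internal node, let $S_I$ be the sum of $G_J$ over its children. Apply Lemma A.2 with $M_j=A_{k+1}\sqrt{V(J_j)}$, so that $R\le(5/\delta)A_{k+1}\sqrt{V(I)}$. Let $U_I$ be the union of the $k$ closed intervals with centers $u_i$ and radius $2R+\epsilon|I|/\delta+1$. Define

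$$G_I=\int_0^{S_I}\mathbf 1(u\in U_I)\,du.$$

The map from $S_I$ to $G_I$ is nondecreasing and $1$-Lipschitz, and it fixes zero. By induction, $S_I$ and $G_I$ vanish at $y=0$ and change by at most one when one bit changes.

If $b|I|<1$, then $|G_I|\le\sum_{t\in I}y_t$ bounds the second moment by $b|I|+(b|I|)^2\le2V(I)$. If $b|I|\ge1$, the radius is at most $(12/\delta)A_{k+1}\sqrt{V(I)}$. Then $|G_I|$ is at most the length of $U_I$, which is at most $A_k\sqrt{V(I)}$. In both cases (A.4) holds.

*Sensitivity.* Let $G$ be the function at the root. By monotonicity and the Lipschitz property, changing $y_t$ from $0$ to $1$ changes $G$ by $w_t\chi_t$, where $\chi_t\in[0,1]$ depends on the other bits. If $[S_I-1,S_I+1]\subseteq U_I$ at all $Z$ ancestors of $t$, the change passes through every level intact, and $\chi_t=1$.

Fix $\vartheta=\theta+sv$ with $s\in[0,1]$. Couple the bits under $\theta$ and $\vartheta$ using the same states and the same uniform variables. The expected number of differing bits in $I$ is at most $\epsilon|I|$. So with probability at least $1-\delta$, the two values of $S_I$ differ by at most $\epsilon|I|/\delta$. Together with Lemma A.2, this gives

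$$P_\vartheta\big([S_I-1,S_I+1]\not\subseteq U_I\big)\le6Z\delta,\qquad\text{and hence}\qquad P_\vartheta(\chi_t\ne1)\le\beta.$$

Given the states, the expectation of $G$ is multilinear in the success probabilities. Differentiating,

$$\frac{d}{ds}\mathbb E_{\theta+sv}[G]=\sum_t\mathbb E_{\theta+sv}[w_tv_{z_t}\chi_t]\ge\sum_t|q_t^\top v|-\beta N\epsilon.\tag{A.5}$$

*Conclusion.* Cauchy–Schwarz and (A.4) give

$$\mathbb E_{\theta'}G-\mathbb E_\theta G\le H(P_\theta,P_{\theta'})\sqrt{2\,\mathbb E_\theta G^2+2\,\mathbb E_{\theta'}G^2}\le2A_1\sqrt{bN+\epsilon^2N^2}\;H(P_\theta,P_{\theta'}).$$

Integrating (A.5) over $s$ and using $A_1=(144Z^3/\beta)^Z$ proves (A.3). □

Note that the tree has depth $Z$ however slowly the chain moves. This is why no mixing parameter appears in (A.3). The statistic $G$ is needed only in the analysis.

### A.4 BOUND ON THE LIKELIHOOD ESTIMATOR

Fix $(a,j,\pm)$ and an admissible rule, and put $\ell=\alpha L$. Let $\bar P_\theta$ be the law of one record when the chain is stationary.

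**Lemma A.4.** *For $\theta,\theta'\in[0,b]^Z$ with $\epsilon=\|\theta'-\theta\|_\infty$,*

$$H^2(\bar P_\theta,\bar P_{\theta'})\ge2c\min\{1,\ell\epsilon^2/b\}.$$

*Proof.* Assume $\epsilon>0$, and condition on the contexts and the set $D$ of the record. Their law does not depend on $\theta$, so the squared Hellinger distance is the average of the conditional ones.

The set $D$ is determined by the contexts and independent coins. The conditional law of the state path is therefore its law given the contexts. This law factorizes along the path, so it is that of an inhomogeneous Markov chain, and so is its restriction to $D$. Transitions out of states of probability zero may be defined arbitrarily. Thus Lemma A.3 applies with $N=|D|$, with $q_t$ the posterior of $z_t$ given the contexts of the record, and with $v=\theta'-\theta$.

For $t$ in the second block of the record, $\mathbb E[q_t\mid x_{t-L+1:t}]=p_t^L$. Jensen's inequality, the bound $|p^\top v|\ge(p^\top v)^2/\epsilon$, and (2) give

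$$\mathbb E\sum_{t\in D}|q_t^\top v|\ge\ell\,\mathbb E_{Q_L}\big[\psi(a\mid p)\,|p^\top v|\big]\ge\lambda\ell\epsilon/2.$$

Since $N$ is at most a $\mathrm{Binomial}(L,\alpha)$ variable, $\mathbb EN\le\ell$ and $\mathbb EN^2\le\ell+\ell^2$. Average (A.3) with $\beta=\lambda/4$, and use Cauchy–Schwarz and $\epsilon^2\le b$:

$$\frac{\lambda\ell\epsilon}{4}\le2\Big(\frac{576Z^3}{\lambda}\Big)^Z\sqrt{2b\ell+\epsilon^2\ell^2}\;H(\bar P_\theta,\bar P_{\theta'}).$$

The claim follows by squaring and using $x/(2+x)\ge\min\{1,x\}/3$ with $x=\ell\epsilon^2/b$. □

**Lemma A.5.** *If the $m$ records are i.i.d. from $\bar P_\theta$ with $\theta\in[b/4,b/2]^Z$, then $\mathbb E\|\hat\theta-\theta\|_\infty^2\le Cb/(\alpha n)$.*

*Proof.* Choose $\theta^0\in\Theta$ with $\|\theta^0-\theta\|_\infty\le h$. Suppose $\theta'\in\Theta$ is at distance $kh$ from $\theta^0$. Markov's inequality for the square root of the likelihood ratio, followed by Lemma A.4, gives

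$$\mathbb P_{\theta^0}(\hat\theta=\theta')\le\big(1-\tfrac12H^2(\bar P_{\theta^0},\bar P_{\theta'})\big)^m\le e^{-cm}+e^{-ck^2}.$$

There are at most $(2k+1)^Z\le e^{2kZ}$ such points, and $|\Theta|\le n^Z$. For $k\ge k_0=4Z/c$ we have $e^{2kZ-ck^2}\le e^{-2k}$. Hence

$$\mathbb E_{\theta^0}\|\hat\theta-\theta^0\|_\infty^4\le h^4\Big(k_0^4+\sum_{k\ge1}k^4e^{-2k}\Big)+b^4n^Ze^{-cm}\le Ch^4.$$

The last step uses (1), which gives $b^4n^Ze^{-cm}\le b^4n^{-2}\le h^4$.

It remains to change measure from $\theta^0$ to $\theta$. Given the states, the likelihood ratio of one bit has second moment at most $1+8h^2/b$ under $\theta^0$. The number of bits is at most a $\mathrm{Binomial}(mL,\alpha)$ variable. So the likelihood ratio of the records together with their states has second moment at most $(1+8\alpha h^2/b)^{mL}\le e^8$.

Cauchy–Schwarz now gives $\mathbb E_\theta\|\hat\theta-\theta^0\|_\infty^2\le Ch^2$. Finally, $h^2\le12b/(\alpha n)$ by (1). □

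### A.5 FINAL BOUND ON THE REWARD ESTIMATE

*Proof of Theorem 1.* Condition on the history before the epoch, which fixes the rule. The records with index $i$, for all $(a,j,\pm)$ together, are generated from the state at the end of block $3i-2$ and fresh randomness. Unscheduled actions do not affect them.

Given the history before block $3i-2$, that state has law within total variation $n^{-6}$ of $\nu$, by Lemma A.1. Replacing the records one index at a time shows that their joint law is within $mn^{-6}\le n^{-5}$ of that of i.i.d. stationary records. Since $\|\hat\mu-\mu\|_\infty\le2$, this replacement changes the mean squared error by at most $4n^{-5}$.

The sum $\sum_j2^j(g_{j,+}(r)-g_{j,-}(r))$ equals $r$ clipped at $\pm(2^{j_{\max}+1}-1)$. By Assumption 4, this clipping changes each mean by at most $1/n$. The offsets $b_j$ cancel between the two signs. For i.i.d. records, Lemma A.5 and Minkowski's inequality therefore give

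$$\big(\mathbb E\|\hat\mu^{(a)}-\mu^{(a)}\|_\infty^2\big)^{1/2}\le\frac1n+\frac{C}{\sqrt{\alpha n}}\sum_{j=0}^{j_{\max}}2^j\sqrt{b_j}.$$

The last sum equals $1+2\sum_{j=0}^{j_{\max}-1}2^{-j\eta/2}$, which is at most $C\Lambda_n$. Squaring and summing over actions completes the proof. □

## B DERIVATION OF THEOREM 2

The first epoch collects only about $\sqrt{n_0}$ uniform samples. By Theorem 1, this is enough to keep the regret of the next epoch at order $\sqrt{n_0}$.

- Appendix B.1 bounds the regret of the first epoch.
- Appendix B.2 bounds the loss of each later rule by the squared estimation error.
- Appendix B.3 sums over epochs.

### B.1 REGRET IN THE FIRST EPOCH

Let $n\ge4$ be the epoch length, $\alpha=n^{-1/2}$ and $\zeta=\sqrt{\log n/(Kn)}$. The experts are the arrays $e\in\mathcal E=(n^{-1}\mathbb Z\cap[-1,1])^{K\times Z}$. Expert $e$ recommends $e(p_t)=\operatorname{argmax}_ap_t^\top e^{(a)}$.

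All weights start at one. Let $W_t(a)$ be the fraction of the total weight recommending $a$. Unscheduled rounds draw from $W_t$, so the overall action probability is $P_t(a)=(1-\alpha)W_t(a)+\alpha/K$. After every round, multiply the weight of $e$ by $\exp(\kappa_t(e(p_t)))$, where

$$\hat r_t(a)=\frac{r_t(a)\mathbf 1(a_t=a)}{P_t(a)},\qquad \kappa_t(a)=\min\{1,\zeta\hat r_t(a)\}+\frac{\zeta^2}{P_t(a)}.$$

**Lemma B.1.** *For every $T\le n$, this procedure satisfies $\mathcal R(T)\le C\sqrt{n\log n}$.*

*Proof.* Let $\mathbb E_t$ denote expectation given $(\mathcal F_{t-1},z_t,x_t)$. Then $\mathbb E_t\hat r_t(a)=\mu^{(a)}_{z_t}$ and $\mathbb E_t\hat r_t(a)^2\le1/P_t(a)$. Since $\min\{1,u\}\ge u-u^2$,

$$\mathbb E_t\,\kappa_t(a)\ge\zeta\mu^{(a)}_{z_t}.$$

Also $\zeta^2\le\alpha/K\le P_t(a)$. Hence $\kappa_t(a)\le2$ and $\mathbb E_t\kappa_t(a)^2\le4\zeta^2/P_t(a)$. Since $\exp(u)\le1+u+2u^2$ for $u\le2$,

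$$\mathbb E_t[\exp(\kappa_t(a))-1]\le\zeta\mu^{(a)}_{z_t}+9\zeta^2/P_t(a).$$

We have $\sum_aW_t(a)/P_t(a)\le2K$. The logarithm of the total weight therefore increases in conditional expectation by at most $\zeta\sum_aW_t(a)\mu^{(a)}_{z_t}+18K\zeta^2$. Comparing it with the logarithm of the weight of one expert $e$ gives

$$\sum_{t\le T}\mathbb E\big[\mu^{(e(p_t))}_{z_t}-\mu^{(a_t)}_{z_t}\big]\le\frac{KZ\log(2n+1)}{\zeta}+18K\zeta n+2\alpha n.$$

The last term accounts for the scheduled rounds. Choose $e$ with $\|e-\mu\|_\infty\le1/n$. Its action depends only on the contexts, so its regret in round $t$ is $\mathbb E\Delta(p_t,e(p_t))\le2/n$. □

### B.2 LOSS OF THE SELECTED RULE

Define $\mathrm{loss}(\psi)=\mathbb E_{p\sim Q_L}\sum_a\psi(a\mid p)\Delta(p,a)$. Note that $\Delta(p,a)\in[0,2]$ and that $\Delta(\cdot,a)$ is $2$-Lipschitz in the $1$-norm.

**Lemma B.2.** *The uniform rule is admissible for every $n\ge n_0$. In epoch $k\ge1$, with $n=n_k$ and $u=\|\hat\mu_{k-1}-\mu\|_\infty+1/n$, the selected rule satisfies*

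$$\mathrm{loss}(\psi)\le200(\rho u/\lambda)^2+4/n.$$

*Proof.* Couple $p\sim Q$ and $p'\sim Q_L$ as in Lemma A.1. Then $\mathbb E\|pp^\top-p'p'^\top\|_{\rm op}\le2n^{-2}$. Summing Assumption 2 over actions gives $K^{-1}\mathbb E[pp^\top]\succeq\lambda I$. Since $2n^{-2}\le\lambda/2$, the uniform rule is admissible.

Let $\hat a$ be the greedy rule. With probability at least $1-1/n$ we have $\|p-p'\|_1\le1/n$. On this event, $|p'^\top\hat\mu_{k-1}^{(a)}-p^\top\mu^{(a)}|\le u$ for all $a$, so $\Delta(p,\hat a(p'))\le2u$. If in addition $\hat a(p')\ne a^\star(p)$, then $\mathrm{gap}(p)\le2u$. Assumption 3 gives

$$\mathbb P(\hat a(p')\ne a^\star(p))\le2\rho u+1/n\le3\rho u,\qquad \mathrm{loss}(\hat a)\le4\rho u^2+2/n+2n^{-2}.$$

This proves the claim when the greedy rule is selected.

The first inequality also shows that the matrices in (2) for the greedy rule are at least $(\lambda-3\rho u-2n^{-2})I\succeq(\lambda-5\rho u)I$. So if that rule is rejected, then $u>\lambda/(10\rho)$. In this case $\mathrm{loss}(\psi)\le2\le200(\rho u/\lambda)^2$. □

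### B.3 CUMULATIVE REGRET BOUND

*Proof of Theorem 2.* Consider a round $t$ in epoch $k\ge1$, with $n=n_k$ and the corresponding $L$. Let $q=\mathbb P(z_t=\cdot\mid\mathcal F_{t-L},x_{t-L+1:t})$.

The records of the previous epoch end at least $n/4\ge2L$ rounds before this epoch starts. The rule $\psi$ is therefore $\mathcal F_{t-2L}$-measurable. Both $a_t^\star$ and $a_t$ are determined by $\mathcal F_{t-L}$, the contexts $x_{t-L+1:t}$ and an independent coin. Thus

$$\mathbb E[r_t(a_t^\star)-r_t(a_t)]=\mathbb E\big[q^\top(\mu^{(a_t^\star)}-\mu^{(a_t)})\big]\le\mathbb E\Delta(q,a_t).$$

Lemma A.1 applies to both $q$ and $p_t$. So round $t$ contributes at most $\mathbb E\Delta(p_t^L,a_t)+2n^{-2}$ to either notion of regret. By the same lemma, the law of $p_t^L$ given $\mathcal F_{t-2L}$ is within total variation $n^{-6}$ of $Q_L$. Lemma B.2 now bounds the contribution by

$$C\big(\mathbb E\|\hat\mu_{k-1}-\mu\|_\infty^2+1/n_k\big).\tag{B.1}$$

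Every epoch uses an admissible rule, so Theorem 1 applies to every $\hat\mu_{k-1}$. Epoch $0$ has $\alpha n_0=\sqrt{n_0}$. By (B.1), epoch $1$ therefore contributes at most $C\Lambda_{n_0}^2\sqrt{n_0}$.

Each epoch $k\ge2$ that begins by time $T$ has $n_{k-1}\le T$ and contributes at most $C\Lambda_T^2$. There are at most $\log_2T$ such epochs. These bounds also hold for an incomplete epoch.

For epoch $0$, use Lemma B.1 for the regret and $\Delta\le2$ for the pseudo-regret. We obtain

$$\mathcal R(T)\le C\big(\sqrt{n_0\log n_0}+\Lambda_{n_0}^2\sqrt{n_0}+\Lambda_T^2\log T\big),\qquad \bar{\mathcal R}(T)\le C\big(n_0+\Lambda_T^2\log T\big).$$

Substituting $n_0\le C\tau\log^2(e\tau)$ proves the theorem. □

## C DERIVATION OF THEOREM 3

We use one context model and two families of rewards. The first family forces the dependence on $\tau$, and the second forces the term $\log T$.

### C.1 CONSTRUCTION

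The state is $z_t=(s_t,f_t)\in\{0,1\}\times\{-1,1\}$. The bit $s_t$ is stationary and flips with probability $\gamma/2$. The signs $f_t$ are i.i.d. uniform and independent of the bits. The minimal mixing rate is $\gamma$.

The context is $(o_t,\xi_t)$. Given the state, $o_t\sim\mathrm{Bernoulli}(\gamma s_t)$ and, independently, $\xi_t$ has density $(1+f_t\xi)/2$ on $[-1,1]$. The $\xi_t$ are then i.i.d. uniform, with $\mathbb E[f_t\mid\xi_t]=\xi_t$. With $u_t=\mathbb P(s_t=1\mid o_{1:t})$, the belief is a product of independent factors:

$$p_t=(1-u_t,\,u_t)\otimes\big(\tfrac{1-\xi_t}{2},\tfrac{1+\xi_t}{2}\big).$$

Rewards are Bernoulli. Action $1$ has mean $1/2$, and action $2$ has mean $1/2+\sigma f d_s+\vartheta$ in state $(s,f)$. Put $n=\min\{T,\lfloor\tau\rfloor\}$.

- *Family I:* $\sigma\in\{-1,1\}$, $\ d_1=1/4$, $\ d_0=1/(8\sqrt n)$, $\ \vartheta=0$.
- *Family II:* $\sigma=1$, $\ d_0=d_1=1/4$, $\ |\vartheta|\le1/8$.

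**Lemma C.1.** *Both families satisfy Assumptions 2–3 with $\lambda=2^{-16}$ and $\rho=32$.*

*Proof.* Bayes' rule gives $u_{t+1}\ge(1-\gamma)((1-\gamma)u_t+\gamma/2)$. Since $u_0=1/2$ and $(1-\gamma)(1+3\gamma)\ge1$, induction gives $u_t\ge1/8$. The same holds for the equilibrium belief $u$.

The gap is thus at least $|\xi|/32$ in Family I. It equals $|\xi/4+\vartheta|$ in Family II. This proves Assumption 3.

In the two-sided process, put $Y=\sum_{j\ge0}(1-\gamma)^jo_{-j}$. Then $\mathbb EY^2\le2$, and

$$\mathrm{Cov}(u,Y)=\mathrm{Cov}(s_0,Y)=\frac\gamma4\sum_{j\ge0}(1-\gamma)^{2j}\ge\frac18.$$

So $\mathrm{Var}(u)\ge1/128$. Since $\mathbb Eu=1/2$, the second moment matrix of $(1-u,u)$ has eigenvalues $1/2$ and $2\,\mathrm{Var}(u)\ge1/64$.

Each action is optimal throughout one of the events $\{\xi>1/2\}$ and $\{\xi<-1/2\}$. Restricted to either event, the second moment matrix of the other factor has determinant $1/3072$ and trace at most $1/4$. Its eigenvalues are therefore at least $1/768$. Assumption 2 follows because $64\cdot768\le2^{16}$. □

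### C.2 FINAL LOWER BOUND

*Proof of Theorem 3.*

*Family I.* The event $E=\{s_1=\dots=s_n=0\}$ has probability at least $1/4$. Given $E$, the KL divergence between the observations of the first $n$ rounds under the two values of $\sigma$ is at most $4nd_0^2/(1/4-d_0^2)\le4/15$. By Pinsker's inequality, their total variation distance is below $1/2$.

The two values of $\sigma$ prescribe opposite actions, and $\xi_t$ is independent of the past, of $o_t$ and of $E$. So for $t\le n$, given $E$ and $\xi_t$, the probability of $a_t\ne a_t^\star$ averaged over $\sigma$ is at least $1/4$. On average over $\sigma$, therefore,

$$\mathbb E[|\xi_t|\,\mathbf 1(a_t\ne a_t^\star)]\ge1/32.$$

Since $\mathbb E[f_t\mid s_t,\xi_t,a_t]=\xi_t$, the regret of any round equals $\mathbb E[d_{s_t}|\xi_t|\mathbf 1(a_t\ne a_t^\star)]$, which is nonnegative. Its pseudo-regret is at least $\mathbb E[|\xi_t|\mathbf 1(a_t\ne a_t^\star)]/32$. Averaged over $\sigma$, this gives $\mathcal R(T)\ge\sqrt n/256$ and $\bar{\mathcal R}(T)\ge n/1024$.

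*Family II.* Here the two notions of regret coincide. Give $\vartheta$ a fixed smooth prior density on $[-1/8,1/8]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Let $\bar\vartheta_t$ be the posterior mean before round $t$.

The Bayes regret of round $t$ is minimized by playing action $2$ exactly when $\xi_t/4+\bar\vartheta_t>0$. Integrating over $\xi_t$ shows that this minimum is $\mathbb E(\vartheta-\bar\vartheta_t)^2$.

Given the observed past, the context and the action, each reward is Bernoulli with mean in $[1/8,7/8]$. It therefore adds at most $10$ to the Fisher information about $\vartheta$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the expected data information. Thus

$$\mathbb E(\vartheta-\bar\vartheta_t)^2\ge\frac1{I_0+10(t-1)}.$$

Summing over $t$ gives an absolute constant times $\log T$. Taking the harder of the two families proves both bounds. □
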